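\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\Maj}{\operatorname{Maj}}

\title{Sparse transforms without structure:\\
Sublinear time for every bounded orthonormal basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse Fourier transform finds the $s$ largest coefficients of a signal without spending even one operation per basis vector.
We show that sublinear running time requires no algebraic structure in the basis.
Fix $\alpha>0$, and let $A\in\mathbb{R}^{n\times n}$ be any orthogonal matrix with entries of size $O(1/\sqrt{n})$.
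After $n^{1.1}\operatorname{poly}(s,\log n)$ operations of preprocessing, our randomized algorithm takes a single vector $x$ and approximates $Ax$, with the usual $\ell_2/\ell_2$ guarantee, in
\[
n^{1-c/\log^{\alpha}(2s)}\operatorname{poly}(s,\log n)
\]
operations, where $c>0$ depends only on $\alpha$.
For small $\alpha$, this is sublinear for all $s\leq\exp(\log^{0.99}n)$.
Earlier methods for unstructured matrices either take $\Omega(sn)$ operations or have exponent $1-O(1/\sqrt{s})$.
Our method also gives a sublinear-time decoder for restricted isometries, and it thresholds a sparse product with an arbitrary matrix in time sublinear in the number of rows.
The main tool is an exact identity, built from the majority polynomial, that multiplies a tall matrix by a binary vector with about one table lookup per row.
\end{abstract}

\section{Introduction}

Writing a signal $x\in\mathbb{R}^n$ in a new orthonormal basis takes $O(n^2)$ operations in general.
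Often only $s\ll n$ of the coefficients matter, and one would like to find them without visiting the others.
For the Fourier basis, this can be done in $\operatorname{poly}(s,\log n)$ operations~\cite{GilbertGIMS:02,HassaniehIKP:12}; see~\cite{CheraghchiL:26} for recent progress.
Sublinear algorithms are also known for bounded product bases~\cite{ChoiIK:21} and, under a separation condition, for Jacobi polynomials~\cite{GilbertGRRW:19}.
Each of these exploits an identity that the basis satisfies.
A basis learned from data need not satisfy any.

This led Fuchs, Gross, Krahmer, Kueng, and Mixon~\cite{FuchsGKKM:21} to ask for fast sparsifying transforms for arbitrary matrices.
In their setting, $A\in\mathbb{R}^{m\times n}$ is preprocessed once, and then unit vectors $x$ arrive one at a time.
If the rows of $A$ have unit norm and $Ax$ is $s$-sparse, their Kerdock sketch finds the entries of magnitude at least $\epsilon$ in $O(sn+\epsilon^{-2}(m+n)\log m)$ operations.
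For an orthogonal matrix and $s$ coefficients of equal size, this is $O(sn\log n)$.
Storing a CountSketch~\cite{CharikarCF:02} of the rows gives the same order.
In both cases, the cost amounts to at least $s$ operations per basis vector, which is the number of samples needed to detect a correlation of $1/\sqrt{s}$.

To our knowledge, the only sublinear algorithms for unstructured matrices and individual signals use near neighbor search to find rows that correlate with the signal; see Jain, Tewari, and Dhillon~\cite{JainTD:11}.
For correlation $1/\sqrt{s}$ and a fixed polynomial amount of storage, the best hashing schemes have query time $n^{1-\Theta(1/\sqrt{s})}$.
Andoni, Laarhoven, Razenshteyn, and Waingarten~\cite{AndoniLRW:17} proved that this is optimal among data structures that retrieve lists of candidate points.
Such methods therefore save only a constant factor once $s$ reaches $\log^2n$.

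Much more is possible for a large batch of signals.
Valiant~\cite{Valiant:15} amplifies correlations by taking powers, sums these powers over groups of vectors, and evaluates all the sums by fast matrix multiplication; see also~\cite{KarppaKK:18,AlmanCW:16}.
For one signal, the last step becomes a matrix--vector product, and the savings disappear.
Known preprocessing techniques do not restore them.
Table lookups save logarithmic factors~\cite{Williams:07,LibertyZ:09}, and the larger savings of Larsen and Williams~\cite{LarsenW:17} are specific to the Boolean semiring.
The recent data structure of Alman and Vassilevska Williams~\cite{AlmanW:26} achieves polynomial savings for entries of a thin matrix product, but it preprocesses both factors.

In this paper, we give a sparse transform for individual signals that works for every orthogonal matrix with bounded entries.
It improves the saving in the exponent from $1/\sqrt{s}$ to $1/\log^\alpha(2s)$ for every $\alpha>0$.

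\subsection{Our approach}

An orthogonal matrix $A\in\mathbb{R}^{n\times n}$ is \textbf{$K$-bounded} if $|A_{ij}|\leq K/\sqrt{n}$ for all $i,j$.
Let $\sigma_s(v)$ denote the $\ell_2$ distance from $v$ to the set of $s$-sparse vectors, and let $h_\epsilon(v)$ denote the result of replacing each entry of $v$ of magnitude less than $\epsilon$ by zero.
Sparse vectors are represented by their nonzero entries, and logarithms are base $2$.
Our goal is the guarantee that is customary for sparse Fourier transforms:

\begin{problem}
\label{prob.main}
Given a $K$-bounded orthogonal $A\in\mathbb{R}^{n\times n}$ and $s\in\mathbb{N}$, preprocess $A$ so that for any $x\in\mathbb{R}^n$ and $T\in[n]$, one may quickly compute, with probability at least $0.9$, an $s$-sparse vector $\hat{v}$ such that
\begin{equation}
\label{eq.guarantee}
\|\hat{v}-Ax\|_2\leq 25\,\sigma_s(Ax)+2^{-T}\|x\|_2.
\end{equation}
\end{problem}

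Our main result, Theorem~\ref{thm.main}, solves this problem in
\[
O\Big(T\,(Ks\log n)^{C}\,n^{1-c/\log^\alpha(2s)}\Big)
\]
operations per signal, where $\alpha>0$ is arbitrary and $c,C>0$ depend only on $\alpha$.
The example $A=I$ shows that sublinear time requires some bound on the entries.
Without one, we pay an additional $O(n\log n)$ operations; see Corollary~\ref{cor.orthogonal}.

As in~\cite{FuchsGKKM:21}, we count arithmetic operations on real numbers and allow random access to memory.
Square roots and comparisons have unit cost, and the preprocessing may use Gaussian samples and roots of unity.
Addresses are integers of logarithmic length, and we never extract digits from a real number.

The central step is a way to multiply a tall matrix $B\in\mathbb{C}^{L\times d}$ by a vector $x\in\{0,1\}^d$.
We store $t$ tables of size $S$, read one entry from each at an address that depends on $x$, and apply a fixed linear map to the results.
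We arrange for three properties:
\begin{itemize}
\item[(i)]
there is about one table per row, namely, $t\leq1.01L$,
\item[(ii)]
the scheme is small, namely, $\log(tS)=O(\log^{1+\alpha}d)$, and
\item[(iii)]
the table entries are linear in $B$, so that tensor powers of the scheme are again valid.
\end{itemize}
Tabulating $Bx$ for every $x$ gives (i) and (iii), but with $\log S=d$.

To obtain (ii), we index the rows of $B$ by frequencies and encode $x$ in trigonometric polynomials of the form $\sum_lx_l\chi_{\gamma_l}$.
The values of these polynomials determine the addresses.
Demodulating one of them at $\gamma_l$ gives $x_l$ plus cross terms.
We feed several demodulated copies to the multilinear majority polynomial.
Since $x_l$ is a bit, every error term that survives contains cross terms from more than half of the copies.
We choose the copies so that all such terms land in a small set of frequencies, which we leave unused; see Lemma~\ref{lem.majority}.

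Given (i)--(iii), we can evaluate many low-degree polynomials at one point at a small cost per polynomial.
This replaces matrix multiplication in Valiant's method.
The result is Algorithm~\ref{alg.threshold}, which computes $h_\epsilon(Ax)$ for an arbitrary matrix while examining only a few of its rows; see Theorem~\ref{thm.threshold}.
Running it inside iterative hard thresholding~\cite{BlumensathD:09} gives a decoder for any restricted isometry, and Problem~\ref{prob.main} follows by subsampling $x$.

Our construction borrows from several sources.
Separating diagonal terms from cross terms by their frequencies is familiar from fast matrix multiplication~\cite{CoppersmithW:90}.
Nearly orthogonal directions in a grid appear in the Ruzsa--Szemer\'edi graphs of~\cite{FischerLNRRS:02}.
Polynomials that are flat at both $0$ and $1$ are used for modulus amplification in~\cite{BeigelT:94}.

\begin{algorithm}[t]
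\SetAlgoLined
\KwData{Matrix $A\in\mathbb{R}^{m\times n}$, parameters $\epsilon,\delta,s$, and $N,q,g,\delta'$ as in the proof of Theorem~\ref{thm.threshold}}
\KwResult{The vector $h_\epsilon(Ax)$ for each admissible $x$ in a stream}

\medskip

\textit{Preprocessing step}\\
Use $N$ random hyperplanes to sketch each row of $A$ as $b_i\in\{\pm1\}^N$\\
Partition $[m]$ into groups $I$ of size $g$ (the last may be smaller)\\
Form the polynomials $F_I(b):=\sum_{i\in I}\big(\langle b_i,b\rangle/(N\delta')\big)^q$\\
Build the tables of Lemma~\ref{lem.polynomials} for these polynomials

\medskip

\textit{Streaming step}\\
Sketch $x$ as $b\in\{\pm1\}^N$, and use the tables to evaluate every $F_I(b)$\\
Keep the groups with $F_I(b)>g$, and abort if there are more than $s$\\
Keep their members with $|\langle b_i,b\rangle|>N\delta'$, and abort if there are more than $s$\\
Compute $(Ax)_i$ for these indices, and report those of magnitude at least $\epsilon$

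\caption{Sublinear thresholding for an arbitrary linear map
\label{alg.threshold}}
\end{algorithm}

To put the running time in context, suppose $K=O(1)$ and $T=O(\log n)$.
For $s=\log^{10}n$, sketching takes more than $n$ operations and hashing offers no asymptotic speedup, whereas we take $n^{1-\Omega(1/(\log\log n)^\alpha)}$ operations.
More generally, suppose $s\leq\exp(\log^{1-\beta}n)$ for some fixed $\beta\in(0,1)$, and take $\alpha=\beta/2$.
Then the prefactor is $\exp(O(\log^{1-\beta}n))$, and so the running time is at most
\[
n\cdot\exp\big(-\Omega(\log^{1-\beta/2}n)\big).
\]

\subsection{Outline}

Section~\ref{sec.schemes} constructs lookup schemes that satisfy (i)--(iii).
Section~\ref{sec.threshold} takes their tensor powers and analyzes Algorithm~\ref{alg.threshold}.
Section~\ref{sec.transforms} derives the decoder for restricted isometries, solves Problem~\ref{prob.main}, and describes what remains open.

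\section{Lookup schemes and the majority polynomial}
\label{sec.schemes}

A \textbf{lookup scheme} with $d$ inputs, $L$ outputs, and $t\geq L$ tables of size $S$ consists of address maps $\phi_z\colon\{0,1\}^d\to[S]$ for $z\in[t]$, matrices $G_{z,\sigma}\in\mathbb{C}^{L\times d}$ for $z\in[t]$ and $\sigma\in[S]$, and a decoder $D\in\mathbb{C}^{L\times t}$ such that
\begin{equation}
\label{eq.scheme}
\sum_{z\in[t]}D_{iz}\,G_{z,\phi_z(x)}=e_ix^\top
\qquad
\text{for all }i\in[L]\text{ and }x\in\{0,1\}^d.
\end{equation}
The scheme has \textbf{cost} $\tau\geq1$ if $\tau t$ operations suffice to compute all $t$ addresses from $x$, and also to apply $D$ to a vector.
Fixing some inputs to zero and deleting the corresponding columns gives a scheme with fewer inputs.

To use a scheme on $B\in\mathbb{C}^{L\times d}$, we store the number $\sum_{i,l}B_{il}(G_{z,\sigma})_{il}$ at address $\sigma$ of table $z$.
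By~\eqref{eq.scheme}, applying $D$ to the $t$ entries addressed by $x$ returns $Bx$.
Taking the Kronecker product of $J$ copies of~\eqref{eq.scheme} gives
\begin{equation}
\label{eq.power}
\sum_{\mathbf{z}\in[t]^J}(D^{\otimes J})_{\mathbf{i}\mathbf{z}}\bigotimes_{j\in[J]}G_{z_j,\phi_{z_j}(x_j)}
=e_{\mathbf{i}}(x_1\otimes\cdots\otimes x_J)^\top
\end{equation}
for all $\mathbf{i}\in[L]^J$ and $x_1,\ldots,x_J\in\{0,1\}^d$.
Thus, $t^J$ tables of size $S^J$ suffice to multiply any $L^J\times d^J$ matrix by $x_1\otimes\cdots\otimes x_J$.
Applying $D^{\otimes J}$ one factor at a time, this takes $O(J\tau t^J)$ operations.

Our schemes rest on the following choice of frequencies, whose existence we prove at the end of this section.

\begin{proposition}
\label{prop.frequencies}
Given integers $d\geq2$ and $b\geq1$, there exist a group $H=\mathbb{Z}_Q^R$ with $Q,R=O(b+\log d)$, elements $\gamma_{l,a}\in H$ for $l\in[d]$ and $a\in[64^b]$, and sets $N_l\subseteq H$ such that
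\begin{itemize}
\item[(a)]
$|N_l|\leq2^{-b}|H|$ for every $l\in[d]$, and
\item[(b)]
for every $\nu\in H$ and $l\in[d]$, there is an index $a=a(\nu,l)$ for which
\[
\nu-\gamma_{l,a}+\gamma_{l',a}\in N_l
\qquad
\text{for all }l'\neq l.
\]
\end{itemize}
These objects can be constructed in expected time polynomial in $d$, $2^b$, and $|H|$.
\end{proposition}

Fix such a choice and an integer $M\geq1$, and put $k:=2M-1$.
With $\omega:=e^{2\pi\mathrm{i}/Q}$, write $\chi_\nu(z):=\omega^{\langle\nu,z\rangle}$ for the characters of $H$, and $\chi_{\boldsymbol{\mu}}(\mathbf{z}):=\prod_j\chi_{\mu_j}(z_j)$ for those of $H^k$.
The frequencies we will use are
\[
U:=\Big\{\boldsymbol{\mu}\in H^k:\text{for every }l\in[d],\text{ fewer than }M\text{ of the }\mu_j\text{ lie in }N_l\Big\}.
\]
Proposition~\ref{prop.frequencies}(a) and a union bound give
\begin{equation}
\label{eq.density}
\frac{|U|}{|H|^k}\geq1-d\binom{k}{M}2^{-bM}\geq1-d\,2^{-(b-2)M}.
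\end{equation}
We encode $x\in\{0,1\}^d$ in the trigonometric polynomials
\[
y_a(z;x):=\sum_{l\in[d]}x_l\,\chi_{\gamma_{l,a}}(z),
\qquad
a\in[64^b],\quad z\in H.
\]
Let $\Maj$ denote the multilinear polynomial in $k$ variables that agrees with the majority function on $\{0,1\}^k$.
Given $\boldsymbol{\mu}\in U$ and $l\in[d]$, put $a_j:=a(\mu_j,l)$ for each $j\in[k]$, and define
\[
F_{\boldsymbol{\mu},l}(\mathbf{z};x)
:=\chi_{\boldsymbol{\mu}}(\mathbf{z})\cdot
\Maj\Big(\big\{\chi_{-\gamma_{l,a_j}}(z_j)\,y_{a_j}(z_j;x)\big\}_{j\in[k]}\Big).
\]
The next result says that this function agrees with $x_l\chi_{\boldsymbol{\mu}}$ at all frequencies in $U$.

\begin{lemma}
\label{lem.majority}
For all $\boldsymbol{\mu},\boldsymbol{\mu}'\in U$, $l\in[d]$, and $x\in\{0,1\}^d$, it holds that
\[
\frac{1}{|H|^k}\sum_{\mathbf{z}\in H^k}\overline{\chi_{\boldsymbol{\mu}'}(\mathbf{z})}\,F_{\boldsymbol{\mu},l}(\mathbf{z};x)
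=x_l\cdot\mathbf{1}\{\boldsymbol{\mu}=\boldsymbol{\mu}'\}.
\]
\end{lemma}

\begin{proof}
The majority function vanishes on inputs of weight less than $M$, and so by M\"obius inversion, every monomial of $\Maj$ has degree at least $M$.
Majority is also self-dual, which gives the polynomial identity $\Maj(\mathbf{1}+u)=1-\Maj(-u)$.
Hence, for both $\xi=0$ and $\xi=1$, there are constants $c_{\xi,I}$ such that
\begin{equation}
\label{eq.flat}
\Maj(\xi+u_1,\ldots,\xi+u_k)
=\xi+\sum_{\substack{I\subseteq[k]\\|I|\geq M}}c_{\xi,I}\prod_{j\in I}u_j.
\end{equation}
In the definition of $F_{\boldsymbol{\mu},l}$, the $j$th argument of $\Maj$ equals $x_l+u_j$, where
\[
u_j:=\sum_{l'\neq l}x_{l'}\,\chi_{\gamma_{l',a_j}-\gamma_{l,a_j}}(z_j).
\]
By~\eqref{eq.flat}, the difference $F_{\boldsymbol{\mu},l}-x_l\chi_{\boldsymbol{\mu}}$ is a linear combination of the functions $\chi_{\boldsymbol{\mu}}\prod_{j\in I}u_j$ with $|I|\geq M$.
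Expanding one of these gives characters $\chi_{\boldsymbol{\nu}}$ such that for every $j\in I$,
\[
\nu_j=\mu_j-\gamma_{l,a_j}+\gamma_{l_j,a_j}
\qquad
\text{for some }l_j\neq l.
\]
By Proposition~\ref{prop.frequencies}(b), each such $\nu_j$ lies in $N_l$, and so $\boldsymbol{\nu}\notin U$.
The result now follows from the orthogonality of characters.
\end{proof}

The function $F_{\boldsymbol{\mu},l}(\mathbf{z};x)$ depends on $x$ only through the numbers $y_a(z_j;x)$, and so these numbers could serve as an address.
Since the dependence is multilinear, we can do better by handing them to a smaller scheme.

\begin{lemma}
\label{lem.composition}
Suppose $U\neq\emptyset$, and put $d':=1+64^bQ\lceil\log(d+1)\rceil$.
Given a lookup scheme with $d'$ inputs and parameters $L',t',S',\tau'$, there is a lookup scheme with $d$ inputs and
\[
L=|U|(L')^k,
\quad
t=|H|^k(t')^k,
\quad
S=(S')^k,
\quad
\tau=O\big(64^bdR+d'+k(QR+\tau')\big).
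\]
\end{lemma}

\begin{proof}
We have $y_a(z;x)=\sum_{p\in\mathbb{Z}_Q}n_{a,p}\,\omega^p$, where $n_{a,p}$ counts the indices $l$ with $x_l=1$ and $\langle\gamma_{l,a},z\rangle=p$.
Let $\beta(z;x)\in\{0,1\}^{d'}$ consist of a $1$ followed by the binary digits of all of these counts.
Then the constant $1$ and each $y_a(z;x)$ are fixed linear forms in $\beta(z;x)$.
Let $F(\mathbf{z};x)\in\mathbb{C}^{U\times[d]}$ denote the matrix with entries $F_{\boldsymbol{\mu},l}(\mathbf{z};x)$.
Since $\Maj$ is multilinear, there is a linear map $\Lambda_{\mathbf{z}}\colon(\mathbb{C}^{d'})^{\otimes k}\to\mathbb{C}^{U\times[d]}$, independent of $x$, such that
\[
F(\mathbf{z};x)=\Lambda_{\mathbf{z}}\big(\beta(z_1;x)\otimes\cdots\otimes\beta(z_k;x)\big).
\]

Denote the given scheme by $(\phi',G',D')$, and put $D^0_{\boldsymbol{\mu}\mathbf{z}}:=|H|^{-k}\overline{\chi_{\boldsymbol{\mu}}(\mathbf{z})}$ for $\boldsymbol{\mu}\in U$.
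The new scheme has outputs $(\mathbf{i},\boldsymbol{\mu})\in[L']^k\times U$, tables $(\mathbf{z}',\mathbf{z})\in[t']^k\times H^k$, and decoder $(D')^{\otimes k}\otimes D^0$.
Its addresses and matrices are
\[
\phi_{(\mathbf{z}',\mathbf{z})}(x):=\big\{\phi'_{z'_j}(\beta(z_j;x))\big\}_{j\in[k]},
\qquad
G_{(\mathbf{z}',\mathbf{z}),\boldsymbol{\sigma}}:=(\operatorname{id}\otimes\Lambda_{\mathbf{z}})\Big(\bigotimes_{j\in[k]}G'_{z'_j,\sigma_j}\Big),
\]
where $\Lambda_{\mathbf{z}}$ is applied to each row of the Kronecker product.
To verify~\eqref{eq.scheme}, first sum over $\mathbf{z}'$.
By~\eqref{eq.power}, this gives $e_{\mathbf{i}}\otimes F(\mathbf{z};x)$.
By Lemma~\ref{lem.majority}, the sum over $\mathbf{z}$ then gives $e_{\mathbf{i}}\otimes e_{\boldsymbol{\mu}}x^\top$, as required.

For each $z\in H$, we compute $\beta(z;x)$ in $O(64^bdR+d')$ operations and its $t'$ addresses in $\tau't'$ operations.
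Each new address then takes $O(k)$ operations.
Finally, $D^0$ consists of rows of a Kronecker product of $kR$ Fourier matrices of order $Q$, and so the decoder takes $O(k(QR+\tau')t)$ operations.
\end{proof}

Iterating this construction gives properties (i) and (ii).

\begin{theorem}
\label{thm.schemes}
Fix $\alpha\in(0,1]$.
For every $d\geq2$, there is a lookup scheme with $d$ inputs and
\[
t\leq1.01L,
\qquad
\log(tS)=O(\log^{1+\alpha}d),
\qquad
\tau=d^{O(1)}.
\]
It can be constructed in expected time $2^{O(\log^{1+\alpha}d)}$.
The implied constants depend only on $\alpha$.
\end{theorem}

\begin{proof}
We prove the following by induction on $h\geq1$, with constants that depend only on $h$.
For every integer $w\geq2$, there is a scheme with $d=2^{w^h}$ inputs and
\begin{equation}
\label{eq.induction}
t\leq(1+2^{-w})L,
\qquad
\log(tS)=O(w^{h+2}),
\qquad
\tau=d^{O(1)},
\end{equation}
which can be constructed in expected time $2^{O(w^{h+2})}$.
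The theorem then follows by taking $h:=\lceil2/\alpha\rceil$ and $w:=\max\{7,\lceil(\log d)^{1/h}\rceil\}$.

We will apply Lemma~\ref{lem.composition} with $b:=4w^{h-1}$ and $M:=2w$, so that $k<4w$ and $Q,R=O(w^h)$.
Since $(b-2)M\geq bM/2=4w^h$, it follows from~\eqref{eq.density} that
\[
|U|/|H|^k\geq1-2^{-3w^h}\geq1-2^{-w}/16.
\]
Also, $\log|H|^k=O(w^{h+1}\log w)$ and $d'=O(2^{24w^{h-1}}w^{2h})$.

If $h=1$, then $d'=O(w^2)$, and we use the trivial inner scheme.
It has $L'=t'=1$ and $S'=2^{d'}$, the address is the input $\beta$ itself, and $G'_{1,\beta}=\beta^\top$.
Then $\log S=kd'=O(w^3)$, and \eqref{eq.induction} follows.

If $h\geq2$, select an integer $w'=O(w)$ that is large enough to satisfy
\[
2^{(w')^{h-1}}\geq d',
\qquad
k2^{-w'}\leq2^{-w}/16,
\]
and use the scheme given by the induction hypothesis for $h-1$ and $w'$.
Then
\[
\frac{t}{L}\leq\frac{(1+2^{-w'})^k}{1-2^{-w}/16}\leq1+2^{-w},
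\qquad
\log(tS)=\log|H|^k+k\log(t'S')=O(w^{h+2}).
\]
Moreover, $64^b$, $d'$, and $\tau'$ are all $d^{O(1)}$, and so $\tau$ is too.

In both cases, the formulas in Lemma~\ref{lem.composition} can be evaluated in time polynomial in $t$, $S$, $d$, and $(d')^k$, each of which is $2^{O(w^{h+2})}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.frequencies}]
Put $r:=\lceil C(b+\log d)\rceil$ for a large absolute constant $C$, and draw $\Theta_1,\ldots,\Theta_d\in\{\pm1\}^{b\times r}$ uniformly at random.
With probability at least $1/2$,
\begin{equation}
\label{eq.near orthogonal}
\big\|\Theta_l\Theta_{l'}^\top-r\,\mathbf{1}\{l=l'\}I\big\|_{2\to2}\leq\frac{r}{128}
\qquad
\text{for all }l,l'\in[d].
\end{equation}
Indeed, for unit vectors $u,v\in\mathbb{R}^b$, the number $u^\top\Theta_l\Theta_{l'}^\top v$ is a sum of $r$ independent terms with mean $\mathbf{1}\{l=l'\}u^\top v$ and subexponential norm $O(1)$.
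By Bernstein's inequality, it deviates from its mean by more than $r/256$ with probability at most $2e^{-\Omega(r)}$.
A union bound over $l,l'$ and over $u,v$ in a $1/4$-net of size $9^b$ gives~\eqref{eq.near orthogonal}; see~\cite[Chapters~2 and~4]{Vershynin:18}.
We redraw until \eqref{eq.near orthogonal} holds.

Put $Q:=64r$ and $H:=\mathbb{Z}_Q^r\times\mathbb{Z}_Q^b$, and identify $[64^b]$ with $\{0,\ldots,63\}^b$.
Define
\[
\gamma_{l,a}:=(\Theta_l^\top a,0)\in H,
\qquad
\pi_l(\nu',\nu''):=\Theta_l\nu'+\nu''\in\mathbb{Z}_Q^b.
\]
Let $N_l$ consist of all $\nu\in H$ for which $\pi_l(\nu)$ is congruent to an integer vector of $\ell_1$ norm at most $2rb$.
The number of such integer vectors is at most
\[
2^b\binom{2rb+b}{b}\leq(6er)^b\leq(Q/2)^b.
\]
Since $\pi_l$ is a surjective homomorphism, this gives (a).

For (b), represent $\pi_l(\nu)$ by $p\in\{0,\ldots,Q-1\}^b$, and take $a:=\lfloor p/r\rfloor$ entrywise.
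Then
\[
\pi_l(\nu-\gamma_{l,a}+\gamma_{l',a})
\equiv(p-ra)+(rI-\Theta_l\Theta_l^\top)a+\Theta_l\Theta_{l'}^\top a
\pmod Q.
\]
The first term has $\ell_1$ norm at most $rb$.
For $l'\neq l$, the estimate \eqref{eq.near orthogonal} bounds the $\ell_1$ norm of each of the other two by $\sqrt{b}\cdot(r/128)\cdot64\sqrt{b}=rb/2$.
\end{proof}

\section{Fast thresholding with tensor powers}
\label{sec.threshold}

To apply~\eqref{eq.power} to polynomials, we need each monomial to appear as an entry of a tensor product of short vectors.
The following standard expander construction provides this.
We include its proof at the end of this section.

\begin{proposition}
\label{prop.routing}
Given $1\leq q\leq N$, there are sets $V_1,\ldots,V_{3q}\subseteq[N]$, each of size at most $8(N/q)^2$, with the following property.
For every $I\subseteq[N]$ with $|I|\leq q$, there is an injection $\iota\colon I\to[3q]$ such that $v\in V_{\iota(v)}$ for all $v\in I$.
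The sets and the injections can be found in expected time $(2N/q)^{O(q)}$.
\end{proposition}

\begin{lemma}
\label{lem.polynomials}
Fix $\alpha\in(0,1]$.
There is $C=C(\alpha)$ such that the following holds.
Given $1\leq q\leq N$, put
\[
d:=\lceil9(N/q)^2\rceil,
\qquad
E:=2^{Cq\log^{1+\alpha}d}.
\]
Any $P\geq E$ multilinear polynomials of degree at most $q$ in $N$ variables, given by their coefficients, can be preprocessed in an expected $O(PE)$ operations so that all of them can be evaluated at any $\xi\in\{0,1\}^N$ in $O(qd^C2^{q/8}P)$ operations.
\end{lemma}

\begin{proof}
Put $J:=3q$, and take the sets from Proposition~\ref{prop.routing}.
Let $x_j\in\{0,1\}^d$ consist of a $1$, followed by the entries of $\xi$ indexed by $V_j$, followed by zeros.
Every multilinear monomial of degree at most $q$ is then a fixed entry of $x_1\otimes\cdots\otimes x_J$.
Hence, the desired values form the vector $B(x_1\otimes\cdots\otimes x_J)$ for some $P\times d^J$ matrix $B$.

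Take the scheme from Theorem~\ref{thm.schemes}.
For large enough $C$, we have $L^J\leq E\leq P$.
After padding with zeros, the rows of $B$ therefore split into at most $2P/L^J$ blocks of $L^J$ rows.
We build the tables of~\eqref{eq.power} for each block, which takes $(tSd)^{O(J)}\leq E$ operations per block.
Evaluation then takes
\[
O\big(Jd+J\tau t^J\cdot P/L^J\big)=O\big(qd^C\,1.01^{3q}P\big)
\]
operations, and $1.01^3<2^{1/8}$.
\end{proof}

We can now analyze Algorithm~\ref{alg.threshold}.
Given $A$, $s$, and $\delta$, call $x$ \textbf{admissible} if $\|x\|_2\leq1$ and at most $s$ entries of $Ax$ exceed $\delta$ in magnitude.
For unit vectors, this is the promise in~\cite{FuchsGKKM:21}.

\begin{theorem}
\label{thm.threshold}
Fix $\alpha\in(0,1]$.
There are $c\in(0,1/2)$ and $C>0$, depending only on $\alpha$, such that the following holds.
Suppose $A\in\mathbb{R}^{m\times n}$ has $m\geq2$ rows, each of norm at most $1$.
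Given $s\in\mathbb{N}$ and $0<\delta\leq\epsilon/2\leq1/2$, put
\[
\theta:=\frac{c\log(\epsilon/\delta)}{\log^{1+\alpha}(1/\delta)},
\qquad
W:=\Big(\frac{\log m}{\delta}\Big)^C.
\]
The preprocessing step of Algorithm~\ref{alg.threshold} takes an expected $O(W(mn+m^{1.1}))$ operations.
The streaming step is deterministic and takes
\[
O\big(sn+W(n+m^{1-\theta}+sm^{0.1})\big)
\]
operations.
For each admissible $x$, it returns $h_\epsilon(Ax)$ with probability at least $1-m^{-3}$.
If $n\leq\delta^{-10}\log m$, then with this probability, it does so for all admissible $x$ simultaneously.
\end{theorem}

In particular, if $Ax$ is exactly sparse and $\epsilon\leq1/2$, we may take $\delta=\epsilon^2$ to get $\theta=\Omega(1/\log^\alpha(1/\epsilon))$.

\begin{proof}
We start with the sketch, which uses random hyperplanes as in~\cite{Charikar:02}.
Replace each row $a_i$ by $(a_i,(1-\|a_i\|_2^2)^{1/2},0)$, and replace $x$ by $(x,0,(1-\|x\|_2^2)^{1/2})$.
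These are unit vectors with the same inner products as before.
Draw $N:=\lceil C_1\delta^{-12}\log m\rceil$ standard Gaussian vectors in $\mathbb{R}^{n+2}$, where $C_1$ is a large absolute constant.
Let $b_i,b\in\{\pm1\}^N$ record the signs of their inner products with $a_i$ and $x$, and put $\rho_i:=\langle b_i,b\rangle/N$.
Then $\mathbb{E}\rho_i=f((Ax)_i)$, where $f(u):=\frac{2}{\pi}\arcsin u$.
Since $f(\delta)\geq2\delta/\pi$, Hoeffding's inequality gives
\begin{equation}
\label{eq.sketch}
|\rho_i-f((Ax)_i)|\leq f(\delta)/10
\qquad
\text{for all }i\in[m]
\end{equation}
with probability at least $1-m^{-3}$.

For the simultaneous statement, recall that for a class of sets of VC dimension $v$, with probability $1-\eta$, all empirical frequencies in $N$ samples are within $O(\sqrt{(v+\log(1/\eta))/N})$ of their expectations; see~\cite[Section~8.3]{Vershynin:18}.
For fixed $i$, the sets of Gaussian vectors on which $a_i$ and $x$ receive different signs form a class of VC dimension at most $n+2$ as $x$ varies.
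Taking $\eta=m^{-4}$ shows that if $n\leq\delta^{-10}\log m$, then \eqref{eq.sketch} holds for all $x$ with probability at least $1-m^{-3}$.

Assume~\eqref{eq.sketch}, and put $\kappa:=\epsilon/\delta\geq2$ and $\delta':=1.1f(\delta)$.
The function $f$ is odd, and it is increasing and convex on $[0,1]$, so $f(\epsilon)\geq\kappa f(\delta)$.
Since $(\kappa-0.1)/1.1\geq\kappa^{3/4}$, we obtain
\begin{equation}
\label{eq.gap}
|(Ax)_i|\leq\delta\ \Longrightarrow\ |\rho_i|\leq\delta',
\qquad
|(Ax)_i|\geq\epsilon\ \Longrightarrow\ |\rho_i|\geq\kappa^{3/4}\delta'.
\end{equation}

Next, we choose the parameters.
Put $\lambda:=\log m/\log^{1+\alpha}(1/\delta)$, so that $m^\theta=\kappa^{c\lambda}$.
For a small constant $c_0=c_0(\alpha)$ to be determined, let $q$ be the largest even integer not exceeding $c_0\lambda$, and put $g:=\lfloor\kappa^{q/2}\rfloor$ and $c:=c_0/8$.
If $q=0$, then $m^\theta\leq\kappa^{1/4}\leq1/\delta$.
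In this case, we skip the groups and compute every $\rho_i$ directly.
This takes $O(mN)=O(Wm^{1-\theta})$ operations, and correctness follows from~\eqref{eq.gap}.
From now on, assume $q\geq2$, so that $q\geq c_0\lambda/2$.

To see that the output is correct, note that $F_I(b)=\sum_{i\in I}(\rho_i/\delta')^q$ is a sum of at most $g$ nonnegative terms.
If $I$ contains an index with $|(Ax)_i|\geq\epsilon$, then $F_I(b)\geq\kappa^{3q/4}>g$ by~\eqref{eq.gap}, and so both the group and the index are kept.
Conversely, every group that is kept contains an index with $|\rho_i|>\delta'$, and every such index has $|(Ax)_i|>\delta$.
For admissible $x$, there are at most $s$ such indices.
Hence, the algorithm does not abort, and it returns $h_\epsilon(Ax)$.

It remains to count operations.
We view each $F_I$ as a multilinear polynomial of degree at most $q$ in $\xi:=(\mathbf{1}+b)/2\in\{0,1\}^N$.
We have $N/q=O(c_0^{-1}\delta^{-12}\log^2(1/\delta))$, and so the number $d$ in Lemma~\ref{lem.polynomials} satisfies
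\[
\log d=O\big(\log(1/c_0)\log(1/\delta)\big),
\qquad
q\log^{1+\alpha}d=O\big(c_0\log^2(1/c_0)\big)\log m.
\]
There are at most $(eN/q)^q\leq d^q$ monomials, and so expanding the contribution of one row by repeated multiplication takes $d^{O(q)}$ operations.
We fix $c_0$ so small that this count, $E$, and $g$ are all at most $m^{0.1}$.
Then there are $P=\lceil m/g\rceil\geq E$ groups, and Lemma~\ref{lem.polynomials} applies.
Including the sketches of the rows, preprocessing takes $O(Nmn+m^{1.1})$ operations.

In the streaming step, the sketch of $x$ takes $O(Nn)$ operations.
Since $d=\delta^{-O(1)}$ and $q\leq\log m$, evaluating the polynomials takes
\[
O(W2^{q/8}m/g)=O(Wm\kappa^{-3q/8})=O(Wm\kappa^{-c\lambda})=O(Wm^{1-\theta})
\]
operations.
Scanning at most $s$ groups takes $O(sgN)$ operations, and the final inner products take $O(sn)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.routing}]
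Put $\Delta:=\lceil\log(N/q)\rceil+6$, and throw $\Delta$ copies of each $v\in[N]$ independently into $2q$ bins.
By Hall's theorem, every set of at most $q$ elements can be matched to distinct bins, unless for some $i\leq q$, all copies of some $i$ elements land in some $i$ bins.
This has probability at most
\[
\sum_{i=1}^q\binom{N}{i}\binom{2q}{i}\Big(\frac{i}{2q}\Big)^{\Delta i}
\leq\sum_{i=1}^q\bigg(\frac{e^2N}{2q}\Big(\frac{i}{2q}\Big)^{\Delta-2}\bigg)^i
\leq\sum_{i=1}^q\Big(\frac{e^2}{32}\Big)^i<\frac{1}{3}.
\]
We search for a matching for each of the at most $(eN/q)^q$ sets, and we redraw if one is missing.
Finally, we cut each bin into as few pieces as possible of size at most $\lceil\Delta N/q\rceil\leq8(N/q)^2$.
This preserves the matchings and produces at most $2q+q$ pieces.
\end{proof}

\section{Sparse recovery and sparse transforms}
\label{sec.transforms}

We call $\Phi\in\mathbb{R}^{p\times n}$ a \textbf{restricted isometry of order $k$} if $k\leq n$ and
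\[
0.9\|v\|_2^2\leq\|\Phi v\|_2^2\leq1.1\|v\|_2^2
\qquad
\text{for every $k$-sparse }v\in\mathbb{R}^n.
\]
Greedy decoders for such matrices spend most of their time applying $\Phi^\top$ to a residual.
Only the large entries of this product are needed, and the restricted isometry property supplies the promise that Theorem~\ref{thm.threshold} requires.
Throughout, $C_0:=10^8$.

\begin{theorem}
\label{thm.rip}
Fix $\alpha\in(0,1]$.
There are $c,C>0$, depending only on $\alpha$, such that the following holds.
Any restricted isometry $\Phi\in\mathbb{R}^{p\times n}$ of order $k\geq C_0s$ can be preprocessed in an expected $O((k\log n)^C(pn+n^{1.1}))$ operations for the following task.
Given $T\in[n]$ and $u=\Phi v+e$, where $v$ is $s$-sparse and $e\in\mathbb{R}^p$ is arbitrary, we compute an $s$-sparse $\hat{v}$ in
\[
O\big(T(k\log n)^C(p+n^{1-\theta})\big)
\text{ operations},
\qquad
\theta:=\frac{c\log(k/s)}{\log^{1+\alpha}k},
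\]
and with probability at least $1-n^{-2}$, it holds that
\[
\|\hat{v}-v\|_2\leq2^{-T}\|v\|_2+6\|e\|_2.
\]
If $p\leq k^5\log n$, then with this probability, the guarantee holds for all $v$ and $e$ simultaneously.
\end{theorem}

\begin{proof}
We apply Theorem~\ref{thm.threshold} to the $n\times p$ matrix $\Phi^\top/2$, with sparsity parameter $k$ and
\[
\epsilon:=\frac{1}{100\sqrt{s}},
\qquad
\delta:=\frac{1}{\sqrt{k}}.
\]
The rows of this matrix have norm at most $1$, and $\epsilon/\delta\geq(k/s)^{1/4}\geq2$.
Every unit vector $x\in\mathbb{R}^p$ is admissible, since any $k$ entries of $\Phi^\top x/2$ have squared norm at most $1.1/4<k\delta^2$.
For any $r\neq0$, a query at $r/\|r\|_2$ therefore gives $h_{2\epsilon\|r\|_2}(\Phi^\top r)$ after rescaling.
For $r=0$, we take this vector to be zero.

Starting from $w=0$, we perform $T$ iterations of the following form.
Compute
\[
r:=u-\Phi w,
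\qquad
z:=w+h_{2\epsilon\|r\|_2}(\Phi^\top r),
\]
and replace $w$ by the vector $w^+$ that keeps the $s$ entries of $z$ of largest magnitude, breaking ties by index.
The last iterate is $\hat{v}$.
The running time follows from Theorem~\ref{thm.threshold}.

The queries are adaptive, but if all of them are answered correctly, then the sequence of queries is determined by $u$.
A union bound over this fixed sequence shows that all answers are correct with probability at least $1-Tn^{-3}$.
If $p\leq k^5\log n=\delta^{-10}\log n$, we use the simultaneous guarantee instead.

It remains to bound the error, for which we follow the analysis of iterative hard thresholding~\cite{BlumensathD:09}.
Put $I:=\operatorname{supp}(v)\cup\operatorname{supp}(w^+)$.
We have $\|z-w^+\|_2\leq\|z-v\|_2$, and both $w^+$ and $v$ vanish off $I$.
Hence, $\|w^+-v\|_2\leq2\|(z-v)_I\|_2$.
Next,
\[
z-v=(\Phi^\top\Phi-\operatorname{id})(v-w)+\Phi^\top e+\zeta,
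\qquad
\|\zeta\|_\infty\leq2\epsilon\|r\|_2.
\]
Since $|I\cup\operatorname{supp}(w)|\leq3s\leq k$, the restricted isometry property gives
\[
\|(z-v)_I\|_2\leq0.1\|v-w\|_2+1.05\|e\|_2+2\epsilon\sqrt{2s}\,\|r\|_2,
\qquad
\|r\|_2\leq1.05\|v-w\|_2+\|e\|_2.
\]
As $2\epsilon\sqrt{2s}<0.03$, we conclude that $\|w^+-v\|_2\leq\frac{1}{2}\|w-v\|_2+3\|e\|_2$.
Iterating this inequality gives the result.
\end{proof}

For example, a suitably scaled Gaussian matrix with $p=O(s\log(n/s))$ rows is a restricted isometry of order $C_0s$ with high probability~\cite[Chapter~9]{FoucartR:13}.
For such a matrix, Theorem~\ref{thm.rip} gives a deterministic, noise-tolerant decoder that succeeds on all sparse vectors.
With $T=O(\log n)$, it runs in sublinear time whenever $s\leq\exp(\log^{1/2-\beta}n)$ for a fixed $\beta\in(0,1/2)$.

For a bounded orthogonal matrix, we are free to take more measurements, and this improves the exponent.
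The result is our solution to Problem~\ref{prob.main}.

\begin{theorem}
\label{thm.main}
Fix $\alpha\in(0,1]$.
There are $c,C>0$, depending only on $\alpha$, such that the following holds.
Given $s\in\mathbb{N}$, any $K$-bounded orthogonal $A\in\mathbb{R}^{n\times n}$ with $n\geq2$ can be preprocessed in an expected $O((Ks\log n)^Cn^{1.1})$ operations for the following task.
Given $x\in\mathbb{R}^n$ and $T\in[n]$, we read $O(K^4s^4\log n)$ entries of $x$, perform
\[
O\Big(T\,(Ks\log n)^C\,n^{1-c/\log^\alpha(2s)}\Big)
\]
operations, and output an $s$-sparse $\hat{v}$.
For each $x$, the guarantee~\eqref{eq.guarantee} holds with probability at least $0.9$ over the preprocessing.
\end{theorem}

\begin{proof}
Put $k:=C_0s^2$.
If $k>n$, then $n=O(s^2)$, and we simply compute $Ax$ and keep its $s$ largest entries.
Otherwise, put $p:=\lceil C_2K^4k^2\log n\rceil$ for a large absolute constant $C_2$.
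Draw $j_1,\ldots,j_p$ independently and uniformly from $[n]$, and define
\[
\Psi x:=\sqrt{n/p}\,(x_{j_1},\ldots,x_{j_p}),
\qquad
\Phi:=\Psi A^\top.
\]
Forming $\Phi$ requires only $p$ columns of $A$.
The $(i,i')$ entry of $\Phi^\top\Phi$ is an average of $p$ independent copies of $nA_{ij}A_{i'j}$, which has magnitude at most $K^2$ and mean $\mathbf{1}\{i=i'\}$.
By Hoeffding's inequality, with probability at least $0.99$, every entry of $\Phi^\top\Phi-\operatorname{id}$ has magnitude at most $1/(10k)$.
In that case, Gershgorin's theorem shows that $\Phi$ is a restricted isometry of order $k$.
We preprocess $\Phi$ as in Theorem~\ref{thm.rip}.
Our choice of $k$ gives $\theta=\Omega(1/\log^\alpha(2s))$, and the stated operation counts follow.

Given $x$, we decode $u:=\Psi x$.
Let $v$ be a best $s$-sparse approximation of $Ax$.
Then $u=\Phi v+e$ with $e:=\Psi A^\top(Ax-v)$, and
\[
\mathbb{E}\|e\|_2^2=\|A^\top(Ax-v)\|_2^2=\sigma_s(Ax)^2.
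\]
By Markov's inequality, $\|e\|_2\leq4\sigma_s(Ax)$ with probability at least $15/16$.
Overall, with probability at least $1-0.01-1/16-n^{-2}\geq0.9$, we have
\[
\|\hat{v}-Ax\|_2
\leq\|\hat{v}-v\|_2+\sigma_s(Ax)
\leq2^{-T}\|x\|_2+25\,\sigma_s(Ax).
\qedhere
\]
\end{proof}

A randomized Walsh--Hadamard transform, as in~\cite{AilonC:09}, removes the boundedness hypothesis.

\begin{corollary}
\label{cor.orthogonal}
Fix $\beta\in(0,1)$, and suppose $s\leq\exp(\log^{1-\beta}n)$ and $T=O(\log n)$.
Every orthogonal $A\in\mathbb{R}^{n\times n}$ can be preprocessed in an expected $O(n^2\log n)$ operations so that for each $x$, we achieve~\eqref{eq.guarantee} with probability at least $0.9$ in $O(n\log n)$ operations.
\end{corollary}

\begin{proof}
After extending $A$ by an identity block and $x$ by zeros, we may assume that $n$ is a power of $2$.
(Deleting the new coordinates from $\hat{v}$ can only reduce the error.)
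Let $\mathsf{H}$ denote the orthogonal Walsh--Hadamard matrix, and let $\Sigma$ be a diagonal matrix of random signs.
By Hoeffding's inequality, $A':=A\Sigma\mathsf{H}$ is $O(\sqrt{\log n})$-bounded with probability at least $1/2$, and we redraw until it is.
Since $Ax=A'(\mathsf{H}\Sigma x)$, it suffices to compute $\mathsf{H}\Sigma x$ in $O(n\log n)$ operations and then apply Theorem~\ref{thm.main} with $\alpha=\beta/2$, which takes $o(n)$ more.
\end{proof}

Thus, for this range of sparsity, every orthonormal basis is as fast to use as the Fourier basis is with the ordinary FFT.

We close with the limitations of these results.
Our constants are very large, and so we report no numerical experiments and make no claim of practicality.
The saving in the exponent still tends to zero as $s$ grows, although more slowly than any power of $1/\log s$.
This loss comes from the factor $\log^\alpha d$ in Theorem~\ref{thm.schemes}.
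A lookup scheme with $t\leq1.01L$ whose size and construction time are polynomial in $d$ would give $n^{1-c}\operatorname{poly}(s,\log n)$ operations by the same proofs.
We do not know whether such a scheme exists, or whether every bounded orthonormal basis admits a transform in $\operatorname{poly}(s,\log n)$ operations with polynomial storage.

\end{document}
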